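# The Smoothed Complexity of Data-Driven Policy Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the number of simulations needed for counterexample-guided policy refinement grows with the accuracy. The policy must be safe in every environment of a continuum. The reward and the robustness value function are unknown, adversarially chosen Hölder functions, perturbed by Matérn random fields. This includes the standard model of Bayesian optimization. For every smoothness $\nu>0$, with $p$ policy parameters and $d$ environment parameters, our loop returns with high probability an exactly safe policy with expected regret $O(\epsilon)$. In expectation it uses $\tilde O(\epsilon^{-2})$ noisy simulations and polylogarithmically many counterexamples. The same cost suffices to maximize worst-case robustness, where the known Bayesian guarantee is $\tilde O(\epsilon^{-2-(p+d)/\nu})$. We prove that the exponent $2$ is optimal for safe refinement. For $\nu\le2$, the dependence on the size of the perturbation is optimal as well.

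## Introduction

A policy trained by reinforcement learning (RL) may perform well on average and still fail in particular environments. In safety-critical applications these failures must be removed before deployment (García and Fernández 2015). Usually the only way to find them is to run a simulator, so the number of simulations is the main cost of obtaining a safe policy.

Counterexample-guided abstraction refinement and inductive synthesis offer a template: a verifier exhibits a failure, and a learner repairs it (Clarke et al. 2000; Solar-Lezama et al. 2006). Ghosh et al. (2018) used Bayesian optimization (BO) as the verifier, and Baheri (2023) combined a BO verifier with inverse RL. Theorem 1 of the latter paper asserts convergence to a safe policy, and its proof also argues that the regret vanishes. That argument takes monotone improvement of robustness as a premise and gives no bound on the number of simulations. The loop is also an exchange method for semi-infinite programming (Blankenship and Falk 1976). With exact oracles, such methods reach violation $\epsilon$ in $O(\epsilon^{-p})$ rounds in the worst case (Mutapcic and Boyd 2009). Zhang et al. (2025) prove finite termination, up to a tolerance, for safe RL.

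With noisy simulations, the closest guarantee we know is that of StableOpt (Bogunovic et al. 2018), which maximizes worst-case robustness. Like the mixed-strategy guarantee of Sessa et al. (2020), it depends on the information gain of the joint policy–environment kernel. Under a Matérn prior, the bound of Vakili, Khezeli, and Picheny (2021) turns it into $\tilde O(\epsilon^{-2-(p+d)/\nu})$ simulations. Dimension-dependent exponents are unavoidable for worst-case functions (Scarlett, Bogunovic, and Cevher 2017; Cai and Scarlett 2021). Faster Bayesian rates are known for maximizing a single sample path. Scarlett (2018) treats dimension one, and Iwazaki (2025) treats dimension $p$ when $2\nu+p\le\nu^2$. These analyses use local growth of the path near its maximum. Worst-case robustness is not Gaussian, need not be differentiable, and cannot be observed directly.

This work removes the dimension from the exponent for the whole refinement problem, at every smoothness. We use smoothed analysis in the sense of Spielman and Teng (2004), so the functions need only contain a random component. We assume no convexity, monotone improvement, or strict feasibility. The guarantees concern the loop specified below, whose learner uses cutting planes in place of inverse RL.

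The main technical contribution is an isolation theorem for max–min problems over a Gaussian field. We first show that every policy has its nearly worst environments in a few small boxes. We then deduce that only a few boxes of policies can compete for the optimum. Isolation by random perturbation goes back to Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Our deduction combines a Gaussian form of the Margulis–Russo formula (see Keller, Mossel, and Sen 2012) with the principle that short certificates leave few pivotal variables (see Boppana 1997).

## Problem Formulation and Methodology

Let $\Theta=[0,1]^p$ be the policy parameter space and $\mathcal E=[0,1]^d$ the set of environments, with $p,d\ge1$ and $D=p+d$. A policy $\theta$ has reward $J(\theta)$ and robustness value $g(\theta;e)$ in environment $e$. Define

$$G(\theta)=\min_{e\in\mathcal E}g(\theta;e),\qquad V(u)=\max\{J(\theta):G(\theta)\ge u\},$$

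with $\max\emptyset=-\infty$. A policy is *safe* if $G(\theta)\ge0$. One simulation returns $g(\theta;e)$ or $J(\theta)$ at a chosen point, plus independent $N(0,\sigma^2)$ noise with known $\sigma\ge0$.

An algorithm outputs a policy $\hat\theta$ or abstains. It *succeeds at accuracy $\epsilon$* if

$$G(\hat\theta)\ge0\quad\text{and}\quad J(\hat\theta)\ge V(\epsilon)-\epsilon,\tag{1}$$

or if it abstains and $V(\epsilon)=-\infty$. Theorem 3 converts (1) into a regret bound against the best safe reward $V(0)$.

**The Smoothed Model.** Fix $\nu>0$ and $\tau\in[0,1]$, and let

$$g=g_0+\tau Z,\qquad J=J_0+\tau Z'.$$

The functions $g_0,J_0$ are unknown members of the unit Hölder ball of order $\nu$. That is, their derivatives up to order $\lceil\nu\rceil-1$ are bounded by $1$, and those of top order are $(\nu-\lceil\nu\rceil+1)$-Hölder with constant $1$.

The fields $Z,Z'$ are independent, continuous, centered, stationary Gaussian fields on $\mathbb R^n$, with $n=D$ and $n=p$ respectively. Their spectral densities lie between two positive multiples of $(1+|\omega|^2)^{-\nu-n/2}$. Matérn-$\nu$ fields qualify, and $g_0=J_0=0$, $\tau=1$ is the usual Bayesian model.

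Constants $c,C>0$ depend only on $p,d,\nu$ and these multiples. The algorithm does not know $\tau$.

**Local Models.** Given $\epsilon,\delta\in(0,1/2]$, put

$$\alpha=\min(\nu,2),\qquad \zeta=(\epsilon\delta)^{C_*},\qquad\Lambda=\log(1/\zeta),\qquad M=C_0\Lambda .$$

Both constants are large, and $C_*$ is chosen last. All cubes are closed.

On a dyadic cube $S\subseteq\mathcal E$, let $I_S$ be tensor-product interpolation of degree $\lceil\nu\rceil$ at equispaced nodes. On a dyadic cube $Q\subseteq\Theta$, let $L_Q$ be affine interpolation at one vertex and its $p$ neighbors. Both operators have sup-norm at most $C$.

To *fit at precision $w$* is to interpolate averages of $1+\lceil C\sigma^2\Lambda/w^2\rceil$ fresh simulations per node. By the Gaussian tail bound, the fit is within $w$ of the exact interpolant, except with conditional probability $\zeta^{2D+2}$.

**Data-Driven Verification via Confidence Bounds.** Because $g_0$ is unknown, the verifier uses local polynomial surrogates with elimination, as in Wang, Balakrishnan, and Singh (2018). The routine $\mathrm{Falsify}(\theta,w)$ starts with the single active cube $\mathcal E$. For side lengths $\rho=1,\frac12,\dots$, it sets $w_\rho=M\rho^\nu$ and does the following.

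1. Fit $I_Sg(\theta;\cdot)$ at precision $w_\rho$ on each active cube $S$. Let $m$ be the least value of these fits.
2. If $4w_\rho\le w$, return a point attaining $m$.
3. Discard the cubes whose fit exceeds $m+4w_\rho$ everywhere. Replace the others by their dyadic children.

**Policy Refinement via Cutting Planes.** For a cube $Q$ of side $r$, put $w=Mr^\alpha$. The routine $\mathrm{Refine}(Q,u)$ adapts the center-of-gravity method (Levin 1965; Newman 1965). It fits $L_QJ$ at precision $w$, calls the result $\hat J$, and sets $P=Q$. While $\operatorname{vol}P\ge(r^{1+\alpha}/6)^p$, it repeats these steps.

1. Let $\theta$ be the centroid of $P$, and let $e=\mathrm{Falsify}(\theta,w)$.
2. Fit $L_Qg(\cdot\,;e)$ at precision $w$, and call the result $\ell$.
3. If $\ell(\theta)<u-3w$, treat $e$ as a counterexample and replace $P$ by $P\cap\{\ell>\ell(\theta)\}$.
4. Otherwise *accept* $\theta$ and replace $P$ by $P\cap\{\hat J>\hat J(\theta)\}$.

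It returns the accepted point $\theta_Q$ with the largest $\hat J$, together with $v_Q=\hat J(\theta_Q)-2w$. If nothing was accepted, $v_Q=-\infty$.

**The Refinement Loop.** Start with the active cube $\Theta$, no incumbent, and $b=-\infty$. For $r=1,\frac12,\dots$, set $w=Mr^\alpha$ and do the following.

1. Call $\mathrm{Refine}(Q,6w)$ on each active cube. Whenever $v_Q>b$, make $\theta_Q$ the incumbent and set $b=v_Q$.
2. If $6w\le\epsilon$, output the incumbent, or abstain if there is none.
3. Call $\mathrm{Refine}(Q,0)$ on each active cube. Discard $Q$ if $v_Q+5w\le b$, and otherwise replace it by its children.

## Theoretical Results

We establish four results.

1. The Finite-Time Convergence Theorem bounds the simulations and counterexamples needed to reach a safe, nearly optimal policy.
2. The Maximal Robustness Theorem gives the same bounds for the max–min problem.
3. The Regret and Convergence Rate Theorem compares the output with the best safe policy.
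4. The Optimality Theorem gives lower bounds for all algorithms.

We use standard facts about Gaussian measures (Bogachev 1998). In particular, the Cameron–Martin space of either field on its cube contains the restrictions of the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$, with norm at most $C$ times the Sobolev norm. It therefore contains all polynomials. For $h$ in this space, the law of $Z+h$ has density $\exp(\langle Z,h\rangle-\|h\|^2/2)$ relative to that of $Z$. Here $\langle Z,h\rangle$ is linear in $h$ and has law $N(0,\|h\|^2)$.

**Theorem 1. (Finite-Time Convergence of Policy Refinement).** *Let $\bar\tau=\max(\tau,\epsilon)$ and $\kappa=p/\alpha+d/\nu$. For all $g_0,J_0$, the loop succeeds at accuracy $\epsilon$ with probability at least $1-\delta$. Its number $N$ of simulations satisfies*

$$\mathbb E N\le C\,\bar\tau^{-\kappa}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log^C\frac1{\epsilon\delta}.$$

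*The expected number of calls to the verifier is at most $C\bar\tau^{-p/\alpha}\log^C(1/(\epsilon\delta))$.*

**PROOF.** Every precision used is at least $c\epsilon$, so every side length is at least $(c\epsilon/M)^{1/\alpha}$. This is at least $\zeta$ when $C_*$ is large.

By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. Hence Refine makes at most $C\Lambda$ iterations, and every run makes at most $C\Lambda\zeta^{-D}$ fits. Call an event *negligible* if its probability is at most $C\zeta^{D+1}$.

***Step 1: the local models are accurate.*** Let $\beta=\min(\nu,1)/2$. Outside a negligible event, $|g|,|J|\le M$, the function $g$ is $\beta$-Hölder with constant $M$, and

$$|g-I_Sg|\le M\rho^\nu\ \text{ on }\Theta\times S,\qquad |g-L_Qg|,\ |J-L_QJ|\le Mr^\alpha\ \text{ on }Q\times\mathcal E\tag{2}$$

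for all dyadic cubes with sides $\rho,r\ge\zeta$.

For $g_0$ and $J_0$, these bounds follow from Taylor's theorem. On a wave of frequency $\omega$, the errors of $I_S$ and $L_Q$ are at most $C\min\{1,(\rho|\omega|)^{\lceil\nu\rceil+1}\}$ and $C\min\{1,(r|\omega|)^2\}$. Integrate their squares against the spectral density. At a fixed point, the interpolation errors of the random fields then have variances at most $C\rho^{2\nu}$ and $C\Lambda r^{2\alpha}$.

Likewise, increments over distance $x$ have variance at most $Cx^{3\beta}$. By Kolmogorov's criterion and Fernique's theorem, the $C^\beta$ norms of both fields are at most $C\sqrt\Lambda$ outside a negligible event. Apply the Gaussian tail bound on nets of mesh $\zeta^{(\nu+1)/\beta}$, which have $\zeta^{-C}$ points in total. Hölder continuity extends the bounds from the nets to all points. This proves (2) for large $C_0$.

Let $\mathcal G$ be the event that these bounds hold and every fit meets its precision. Its complement is negligible, so $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, every fit is within twice its precision of the true function.

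***Step 2: the loop succeeds on $\mathcal G$.*** In Falsify, suppose an active cube contains a minimizer of $g(\theta;\cdot)$. Then $|m-G(\theta)|\le2w_\rho$, and that cube is kept. By induction this holds at every level. It follows that

$$\text{every kept cube contains some }e\text{ with }g(\theta;e)\le G(\theta)+8w_\rho,\tag{3}$$

and that the returned point has $g(\theta;e)\le G(\theta)+w$.

We claim that $\mathrm{Refine}(Q,u)$ satisfies

$$G(\theta_Q)\ge u-6w,\qquad J(\theta_Q)\ge v_Q,\qquad \max\{J(\theta'):\theta'\in Q,\ G(\theta')\ge u\}\le v_Q+5w.\tag{4}$$

The first two inequalities apply when a point was accepted, and follow from the acceptance test and the accuracy of the fits.

For the third, take $\theta'\in Q$ with $G(\theta')\ge u$. The cube $\theta'+(r^\alpha/6)(Q-\theta')$ has larger volume than the final $P$, so one of its points $y$ is removed. All affine fits are bounded by $3M$ on $Q$, so their values at $y$ and $\theta'$ differ by at most $w$. Thus $\ell(y)\ge u-3w$ for every fit $\ell$, and no counterexample removes $y$. Some accepted $\theta$ therefore has $\hat J(\theta)\ge\hat J(y)\ge J(\theta')-3w$. This proves (4).

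By (4), the incumbent is safe and has reward at least $b$. Every safe policy in a discarded cube has reward at most $b$. Applying these facts to a maximizer for $V(6w)$, we get $b\ge V(6w)-5w$ after the first step of each level. At the last level this gives success.

If $Q$ survives the third step, then $G(\theta_Q)\ge-6w$ and $J(\theta_Q)\ge V(6w)-10w$. So $Q$ meets $\Gamma(12w)$, where

$$\Gamma(t)=\{\theta:G(\theta)\ge-t,\ J(\theta)\ge V(t)-t\}.$$

It remains to bound the cost. If $\tau\le\epsilon$, counting all cubes gives the stated bounds. Assume from now on that $\tau>\epsilon$.

***Step 3: the fields contain independent bumps.*** Fix $\psi\in C_c^\infty(\mathbb R^n)$ and $0<R\le1$. Let $\psi_i(x)=\psi((x-x_0)/R-i)$ for finitely many $i\in\mathbb Z^n$. For a small constant $c_0=c_0(\psi)$ and

$$a=c_0\tau R^\nu,$$

the field $\tau Z$ has the law of $Y+a\sum_i\xi_i\psi_i$. Here the $\xi_i$ are independent standard normals, and $Y$ is a continuous field independent of them. The same holds for $\tau Z'$.

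Indeed, bounded overlap of the supports gives $\|\sum_i y_i\psi_i\|_{H^s}^2\le CR^{n-2s}|y|^2$ for integer $s\ge0$. Hölder's inequality in Fourier space extends this to $s=\nu+n/2$. So $y\mapsto a\sum_i y_i\psi_i$ is a contraction into the Cameron–Martin space of $\tau Z$. Its adjoint is also a contraction, which means that

$$\operatorname{Cov}(\tau Z(x),\tau Z(x'))-a^2\sum_i\psi_i(x)\psi_i(x')$$

is positive semidefinite. Take $Y$ with this covariance. Its increments have variance at most those of $\tau Z$, so it has a continuous version.

We use two smooth functions $\chi,\lambda:\mathbb R\to[0,1]$. The first equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The second is supported in $[-1,1]$, and its integer translates sum to $1$. On vectors, both denote products over coordinates. We fix one $c_0\le1$ that works for all the products below.

Put $T=\sqrt{2(D+1)\Lambda}$. The standard normal density $\phi$ and distribution function $\Phi$ satisfy, for all $y$,

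$$\Phi(y+\tfrac1T)\le5\Phi(y)+\zeta^{D+1},\qquad \phi(y)\le10T\big[\Phi(y+\tfrac1{2T})-\Phi(y)\big]+\zeta^{D+1}.\tag{5}$$

To see this, note that $\phi(T),\Phi(-T)\le\zeta^{D+1}$. The first bound then follows from $\phi(x)\le5\phi(x-1/T)$ for $x\ge-T$. The second follows from $\phi(y)\le5\phi(x)$ for $|y|\le T$ and $|x-y|\le1/T$.

***Step 4: every policy has few nearly worst environments.*** Let $R\in[\zeta,1]$ be a power of two. For $i\in\{0,\dots,1/R\}^d$, set

$$B_i=(Ri+[-R,R]^d)\cap\mathcal E,\qquad X_i(\theta)=\min_{e\in B_i}g(\theta;e).$$

Call $i$ *critical for $\theta$* if $X_i(\theta)\le G(\theta)+a/(2T)$. We claim that, outside a negligible event, no policy has more than $C\Lambda$ critical indices.

Fix $\theta$ and one residue class of indices modulo $4$. Apply Step 3 to the bumps $(\theta',e)\mapsto\chi((\theta'-\theta)/R)\chi(e/R-i)$ in this class. Given $Y$, we have $X_i(\theta)=b_i+a\xi_i$ with fixed numbers $b_i$.

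Let $k\ge2^d$. If the class has more than $k$ members, choose $x$ with $\sum_i\Phi((x-b_i)/a)=k$. By independence, $\min_iX_i>x$ has conditional probability at most $\exp(-k)$. By (5), the conditional expected number of $i$ with $X_i\le x+a/T$ is at most $6k$. By the Chernoff bound, this number exceeds $12k$ with probability at most $\exp(-k)$.

Since $G(\theta)\le\min_iX_i$, at most $12k$ indices of the class satisfy

$$X_i(\theta)\le G(\theta)+a/T,\tag{6}$$

except with probability $2\exp(-k)$. For smaller classes this is trivial.

Take a net of $\Theta$ with mesh $(a/(4TM))^{1/\beta}$, which has at most $\zeta^{-C}$ points. With $k=C\Lambda$, a union bound covers all net points and classes. By the Hölder bound of Step 1, an index critical for any policy satisfies (6) at the nearest net point. The claim follows.

***Step 5: few cubes compete for the optimum.*** Let $r\ge\zeta$ be a dyadic side length, and put $t=12Mr^\alpha$. We claim that

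$$\mathbb E\,\#\{Q\text{ of side }r:Q\cap\Gamma(t)\ne\emptyset\}\le C\tau^{-p/\alpha}\Lambda^C.\tag{7}$$

Let $R$ be the least power of two with $\tau R^\alpha\ge C_1\Lambda^{3/2}t$, where $C_1$ is a large constant. Then $R\ge r$, and $(R/r)^p$ is bounded by the right side of (7). This settles the case $R>1$.

If $R\le1$, put $W_z=(z+[-R,R]^p)\cap\Theta$ for $z\in R\mathbb Z^p\cap\Theta$. Each $W_z$ meets at most $C(R/r)^p$ cubes, so it suffices to prove

$$\sum_z\mathbb P(\Gamma(t)\cap W_z\ne\emptyset)\le C.\tag{8}$$

We will choose relatively open sets $U_z\subseteq\Theta$ containing $W_z$, with diameter at most $CR$. Let $A_z$ be the set of pairs $(g,J)$ for which some $\theta\in U_z$ satisfies

$$G(\theta)\ge t,\qquad J(\theta)>\max\{J(\theta'):\theta'\notin U_z,\ G(\theta')\ge t\}.$$

We call such a $\theta$ a *witness*. These sets have two properties.

- **(P1)** Each pair lies in at most $C$ of the $A_z$. Indeed, on $A_z$ every maximizer for $V(t)$ belongs to $U_z$.
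- **(P2)** Let $h$ be a continuous function of $\theta$ alone, with $h\ge2t$ on $W_z$ and $h\le0$ outside $U_z$. If $\Gamma(t)$ meets $W_z$, then $(g+h,J+h)\in A_z$. Indeed, a point of the intersection now has robustness at least $t$ and reward greater than the old $V(t)$, while no policy outside $U_z$ has improved.

*Case $\nu>2$.* Take $h_z(\theta)=\tau((p+1)R^2-|\theta-z|^2)$ and $U_z=\{h_z>0\}$. On $W_z$ we have $h_z\ge\tau R^2\ge2t$.

The function $h_z/\tau$ is a quadratic with bounded coefficients. So the density of the law of $(g+h_z,J+h_z)$, relative to that of $(g,J)$, is at most

$$H=\exp\Big(C\sum_q\big(|\langle Z,q\rangle|+|\langle Z',q\rangle|\big)\Big),$$

where $q$ runs over the monomials in $\theta$ of degree at most two. The variable $H$ does not depend on $z$. By (P2) and (P1), the sum in (8) is at most $\mathbb E[H\sum_z\mathbf 1_{A_z}]\le C\,\mathbb EH\le C$.

*Case $\nu\le2$.* Take $U_z=(z+(-2R,2R)^p)\cap\Theta$ and $\chi_z(\theta)=\chi((\theta-z)/R)$. By Step 3 we may write

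$$g=g^\circ+a\chi_z(\theta)\sum_i\xi_i\lambda(e/R-i),\qquad J=J^\circ+a\chi_z(\theta)\,\xi_*.$$

Here $i$ runs over the indices of Step 4, and the standard normal vector $\xi$ is independent of $(g^\circ,J^\circ)$. Nothing outside $U_z$ depends on $\xi$. Hence, given $(g^\circ,J^\circ)$, membership in $A_z$ is increasing in every coordinate of $\xi$.

Let $F(u)=\mathbb P(\xi+u\mathbf 1\in A_z)$. This shift adds $ua\chi_z$ to both functions, so (P2) gives

$$\mathbb P(\Gamma(t)\cap W_z\ne\emptyset)\le F(2t/a).$$

Differentiating the Gaussian density gives

$$F'(u)=\sum_j\mathbb E\big[\xi_j\mathbf 1_{A_z}(\xi+u\mathbf 1)\big],$$

where $j$ runs over all coordinates, including $*$. Condition on everything except $\xi_j$. By monotonicity, the event becomes $\{\xi_j>y_j\}$ up to a null set, for some $y_j\in[-\infty,\infty]$. The $j$th term is therefore $\mathbb E\phi(y_j)$.

Call $j$ *pivotal* if $\xi+u\mathbf 1\in A_z$ but lowering coordinate $j$ by $1/(2T)$ leaves $A_z$. Its conditional probability is $\Phi(y_j+\frac1{2T})-\Phi(y_j)$. There are at most $C\zeta^{-d}$ coordinates, so (5) yields

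$$F'(u)\le10T\,\mathbb E\,\#\{\text{pivotal coordinates}\}+C\zeta^{p+1}.\tag{9}$$

Suppose that the shifted pair lies in $A_z$, and fix any witness $\theta$. Lowering a coordinate $i\ne*$ by $1/(2T)$ lowers $g(\theta;\cdot)$ only on $B_i$, and by at most $a/(2T)$. It changes neither $J$ nor anything outside $U_z$. If $i$ is pivotal, the shifted function must therefore satisfy

$$X_i(\theta)-\frac a{2T}<t\le G(\theta).$$

So every pivotal $i\ne*$ is critical for the single policy $\theta$.

Adding a function of $\theta$ alone does not change which indices are critical. Step 4 thus applies for every $u$. Outside a negligible event, there are at most $C\Lambda$ pivotal coordinates when the shifted pair lies in $A_z$. There are none when it does not. Now (9) gives

$$F'(u)\le C_2\Lambda^{3/2}\big(F(u)+\zeta^p\big),$$

with $C_2$ independent of $C_1$.

Since $\alpha=\nu$, we have $2t/a\le2/(c_0C_1\Lambda^{3/2})$. Choose $C_1\ge2C_2/c_0$. Grönwall's inequality then gives $F(2t/a)\le3(\mathbb P(A_z)+\zeta^p)$. Summing over the at most $(2/\zeta)^p$ centers and using (P1) proves (8).

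***Step 6: counting simulations.*** For each side length $\rho$ in Falsify, let $R$ be the least power of two with $c_0\tau R^\nu/(2T)\ge8w_\rho$. Then $R\ge\rho$. If $R\le1$, then (3) and Step 4 show that every kept cube meets one of $C\Lambda$ boxes $B_i$. The number of kept cubes is thus at most

$$C\Lambda(R/\rho)^d\le C\tau^{-d/\nu}\Lambda^C.$$

If $R>1$, the same bound holds by counting all cubes.

Step 4 is uniform in $\theta$, so it covers adaptively chosen policies. Outside an event of probability $C\Lambda\zeta^{D+1}$, the event $\mathcal G$ holds and every call to Falsify makes at most $C\tau^{-d/\nu}\Lambda^C$ fits. The exceptional event contributes at most $C\Lambda^2\zeta\le C$ to the expected number of fits.

By Step 2 and (7), the expected number of calls to Falsify is at most $C\tau^{-p/\alpha}\Lambda^C$. Each fit costs at most $C(1+\sigma^2\Lambda/\epsilon^2)$ simulations. Multiplying these bounds completes the proof. $\blacksquare$

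For fixed $\tau>0$, finding a safe and nearly optimal policy costs as much as estimating one number to accuracy $\epsilon$, up to logarithmic factors. With a noiseless simulator, the cost is polylogarithmic. The constant and the power of the logarithm still depend on the dimensions.

**Theorem 2. (Maximal Robustness).** *A variant of the loop returns a policy with $G(\hat\theta)\ge\max_\Theta G-\epsilon$ with probability at least $1-\delta$. It satisfies both cost bounds of Theorem 1.*

**PROOF.** In Refine, always cut by $\{\ell>\ell(\theta)\}$. Return the iterate $\theta_Q$ with the largest value of its own fit $\ell$, and set $v_Q=\ell(\theta_Q)-3w$. On $\mathcal G$, we have $G(\theta_Q)\ge v_Q$.

For any $\theta'\in Q$, the volume argument of Step 2 gives a removed point $y$. At the iteration that removes it, $\ell(\theta)\ge\ell(y)\ge G(\theta')-3w$. Hence $\max_QG\le v_Q+6w$.

At each level, call this routine on all active cubes and update the incumbent and $b$ as before. Stop if $6w\le\epsilon$. Otherwise discard the cubes with $v_Q+6w\le b$ and split the rest. After each update, $b\ge\max G-6w$, so the output is correct. Every surviving cube meets $\{G\ge\max G-12w\}$.

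In Step 5, replace $\Gamma(t)$ by $\{G\ge\max G-t\}$. Call $\theta\in U_z$ a witness if $G(\theta)>\max_{\Theta\setminus U_z}G$. Properties (P1) and (P2) hold as before. A pivotal index satisfies

$$X_i(\theta)-\frac a{2T}\le\max_{\Theta\setminus U_z}G<G(\theta),$$

so it is again critical for the witness. The rest of Steps 5 and 6 is unchanged. $\blacksquare$

With $g_0=0$ and $\tau=1$, this is the Bayesian max–min problem addressed by StableOpt. The theorem replaces $\tilde O(\epsilon^{-2-(p+d)/\nu})$ by $\tilde O(\epsilon^{-2})$ in the same model.

For the next result, assign abstention the reward $\min J-1$, and put $\bar V(u)=\max\{V(u),\min J-1\}$. The *regret* of an output is the positive part of $\bar V(0)$ minus its reward.

**Theorem 3. (Regret and Convergence Rate).** *Let $\tau>0$. The expected regret of the loop is at most $C(\epsilon/\tau+\sqrt\delta)$. Suppose it is run successively with parameters $(2^{-m},4^{-m}\delta)$ for $m=1,2,\dots$. Then:*

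1. *With probability at least $1-\delta$, every policy that is output is safe.*
2. *The expected sum of the regrets of all outputs is at most $C/\tau$.*
3. *Almost surely, if a safe policy exists, the outputs converge to the unique optimal safe policy.*
4. *Almost surely, the regret of the latest output after $n$ simulations is $O(n^{-1/2}\log^Cn)$. If $\sigma=0$, it is $O(\exp(-n^c))$.*

**PROOF.** The regret is at most $2\|J\|_\infty+1$, whose second moment is bounded. Failure therefore contributes at most $C\sqrt\delta$, and we may assume $\epsilon\le\tau$.

On success, the regret is at most $\bar V(0)-\bar V(\epsilon)+\epsilon$. The value $\bar V(\epsilon)$ for $g$ equals the value $\bar V(0)$ for $g-\epsilon$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb E[\bar V(0)-\bar V(\epsilon)]\le\|\bar V(0)\|_{L^2}\big(\exp(C\epsilon^2/\tau^2)-1\big)^{1/2}\le C\epsilon/\tau.$$

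This proves the expected regret bound. Parts 1 and 2 follow by summing over $m$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely the following hold for all large $m$. Run $m$ succeeds, its regret is at most $m^22^{-m}$, and the first $m$ runs use at most $m^C(1+\sigma^24^m)$ simulations. This gives part 4.

If a safe policy exists, abstention has regret at least $1$. So the outputs are eventually safe policies, and each limit point is safe and optimal. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). Apply this to $J$ on $\{G\ge0\}$, conditionally on $g$. Part 3 follows by compactness. $\blacksquare$

This gives both conclusions sought by Baheri (2023), safety and vanishing regret, with explicit rates.

**Theorem 4. (Optimality).** *Let $\sigma>0$ and $\epsilon\le c$. Consider any adaptive, possibly randomized algorithm that makes at most $N$ simulations.*

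*(a) Let $g_0=J_0=0$ and $\tau=1$. The algorithm fails with probability at least $c$ if*

$$N\le c\sigma^2\epsilon^{-2}\quad(\nu>1),\qquad\text{or}\qquad N\le c\sigma^2\epsilon^{-2}\log^{-3}(1/\epsilon)\quad(\nu\le1).$$

*(b) Let $\tau\le\epsilon$. If $N\le c\sigma^2\epsilon^{-2-D/\nu}$, the algorithm fails with probability at least $1/2$ for some $g_0,J_0$.*

**PROOF.** We use the standard change-of-measure method (see Cai and Scarlett 2021). A simulation whose mean differs by $\Delta$ between two instances contributes $\Delta^2/(2\sigma^2)$ to the Kullback–Leibler divergence. Pinsker's inequality then bounds the total variation distance. Write $\theta_1$ for the first coordinate of $\theta$.

*(a), $\nu>1$.* The fields are $C^1$, and every $C^1$ neighborhood of a polynomial has positive probability. So the event

$$|g-(1-2\theta_1)|\le\tfrac12,\qquad|\partial_{\theta_1}g|\le3,\qquad\partial_{\theta_1}J\ge1\quad\text{everywhere}$$

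has some probability $p_0>0$.

On this event $V(7\epsilon)$ is finite. Increase the first coordinate of its maximizer by $2\epsilon$. Along the way $G\ge\epsilon$, so the path cannot reach the unsafe face $\theta_1=1$. Thus $V(\epsilon)\ge V(7\epsilon)+2\epsilon$. A successful output must then have $G(\hat\theta)<7\epsilon$, which makes it unsafe for $g-7\epsilon$.

Given $(g,J)$, the runs on $(g,J)$ and $(g-7\epsilon,J)$ are within $7\epsilon\sqrt N/(2\sigma)$ in total variation. The laws of $g$ and $g-7\epsilon$ are within $C\epsilon$. The failure probability $f$ therefore satisfies

$$p_0-f-\frac{7\epsilon\sqrt N}{2\sigma}\le f+C\epsilon,$$

which proves the claim.

*(a), $\nu\le1$.* Put $L=\log(1/\epsilon)$, $y=\epsilon^{1/\nu}$ and $R=yL$. Split $J=J_{\rm lo}+J_{\rm hi}$ into independent fields with frequencies below and above $1/R$. The spectral bounds, Dudley's inequality and Gaussian concentration give

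$$\mathbb E\|J_{\rm hi}\|_\infty^2\le CR^{2\nu}L\le C\epsilon^2L^3,\qquad y^2\,\mathbb E\|\partial_{\theta_1}^2J_{\rm lo}\|_\infty\le Cy^2R^{\nu-2}\sqrt L\le C\epsilon/\sqrt L.$$

Uniform neighborhoods of polynomials have positive probability for $g$ and $J$. So for small $\epsilon$, with probability at least $c$, we have everywhere

$$g\ge1,\qquad|J_{\rm lo}+64(\theta_1-\tfrac12)^2|\le1,\qquad y^2|\partial_{\theta_1}^2J_{\rm lo}|\le\epsilon.$$

Run the algorithm on $(g,J_{\rm lo})$, but judge its output on $(g,J)$. The event above and the output are jointly independent of $J_{\rm hi}$. On that event, abstention fails. An output with $|\hat\theta_1-\frac12|>\frac14$ fails whenever $\|J_{\rm hi}\|_\infty\le\frac12$.

For any other output, consider the centered second difference at $\hat\theta$, with step $y$ in the first coordinate. For $J_{\rm hi}$ it is centered Gaussian, and the frequencies $1/y\le|\omega|\le2/y$ give it variance at least $c\epsilon^2$. It therefore exceeds $4\epsilon$ with probability at least $c$. The second difference of $J$ then exceeds $3\epsilon$, so one of the two neighbors beats $\hat\theta$ by more than $\epsilon$.

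The modified run thus fails with probability at least a positive constant. Its divergence from the true run, jointly with the fields, is at most $CN\epsilon^2L^3/\sigma^2$. This proves the claim.

*(b).* Choose $s=C\epsilon$ so that $\|\tau Z\|_\infty\le s-\epsilon$ with probability at least $0.9$. Divide $\Theta$ and $\mathcal E$ into $n=\rho^{-p}$ and $m=\rho^{-d}$ cubes of side $\rho\asymp s^{1/\nu}$. On each cube place a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ at the center and supported in the interior. Set $J_0=0$ and

$$g_0(\theta;e)=-s+2s\sum_Q\psi_Q(\theta)\big(1-\psi_{S(Q)}(e)\big),$$

where each $S(Q)$ is an environment cube or is empty, and $\psi_\emptyset=0$. If $\rho/s^{1/\nu}$ is a large enough constant, $g_0$ lies in the unit Hölder ball.

Under $\mathbb P_0$, choose all $S(Q)$ independently and uniformly among the environment cubes. Under $\mathbb P_Q$, do the same but set $S(Q)=\emptyset$. Under $\mathbb P_Q$, when $\|\tau Z\|_\infty\le s-\epsilon$, success requires an output in the interior of $Q$.

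Put $k=100N/n$. Let $H_Q$ be the event that the output is not in the interior of $Q$ and at most $k$ simulations use a policy in that interior. The average of $\mathbb P_0(H_Q)$ over $Q$ is at least $0.99-1/n$.

The event $H_Q$ is determined by the run stopped just before it would exceed $k$ such simulations. For this stopped run, compare $\mathbb P_Q$ with the instance where $S(Q)=S$. The divergence, averaged over $S$, is at most $2s^2k/(m\sigma^2)$. By convexity and Pinsker's inequality,

$$|\mathbb P_Q(H_Q)-\mathbb P_0(H_Q)|\le0.1\qquad\text{if }N\le10^{-4}nm\sigma^2/s^2.$$

The average failure probability is then at least $0.79-1/n\ge1/2$. Since $nm\asymp\epsilon^{-D/\nu}$, the claim follows. $\blacksquare$

Truncation and Markov's inequality extend both bounds to expected cost when $\delta$ is a small constant. Part (a) shows that the factor $\sigma^2/\epsilon^2$ in Theorem 1 is optimal up to logarithms for every $\nu,p,d$. Part (b) shows that the perturbation is necessary. At $\tau=\epsilon$, it also shows that $\kappa$ cannot be smaller than $(p+d)/\nu$, which is its value when $\nu\le2$.

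## Conclusions and Future Directions

We have shown that counterexample-guided refinement can deliver a policy that is safe throughout a continuum of environments, at a cost of $\tilde O(\epsilon^{-2})$ simulations. This rate is optimal up to logarithmic factors. It holds for every Matérn smoothness and dimension, even with an unknown adversarial component.

Several questions remain open. For $\nu>2$, we have only placed the best exponent of $1/\tau$ between $(p+d)/\nu$ and $p/2+d/\nu$. We have not optimized the logarithmic factors or bounded the computation time. Our safety guarantee covers the returned policies, while candidates tested in simulation may be unsafe. It would also be useful to know whether inverse RL updates can attain the same rate.
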